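# Robust Collaborative Learning with One Pull per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex learning among $n$ nodes with heterogeneous data and no server, when a fraction $\delta=b/n$ of the nodes is Byzantine. El Mrini, Farhadkhani and Guerraoui (2025) reach the optimal error floor $\mathcal O(\delta G^2)$ by pulling about $\delta^{-1}\log(nT)$ random peers per round. Their analysis requires $\delta<1/8$. We show that *one* pull per round is enough, for every $\delta$ bounded away from $1/3$. For any $\varepsilon$ above a constant multiple of $\delta G^2$, every honest node finds a point with expected squared gradient norm at most $\varepsilon$ within

$$
\mathcal O\left(\frac{L\Delta}{\varepsilon}\Big(1+\frac{\delta\sigma^2}{\varepsilon}+\log\big(1+\tfrac{\sigma^2}{\varepsilon}\big)\Big)+\log\big(1+\tfrac{G^2}{\varepsilon}\big)\right)
$$

rounds. Here $L$, $\Delta$, $\sigma^2$ and $G^2$ bound the smoothness, initial gap, noise and heterogeneity. The bound depends on neither $n$ nor the dimension, and it excludes no failure event. When $\sigma^2\le\varepsilon$, it is optimal among zero-respecting algorithms. The threshold $1/3$ is optimal among all algorithms that keep the honest models close to each other.

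## 1 Introduction

Peer-to-peer training removes the trusted server, but it lets a corrupted participant tell a different lie to each of its peers. Classical defenses respond with all-to-all communication (El-Mhamdi et al., 2021; Farhadkhani et al., 2023). Robust Pull-based Epidemic Learning (RPEL), due to El Mrini et al. (2025), is much cheaper: each node requests the models of $s$ random peers and combines them with a robust aggregation rule.

The analysis of RPEL conditions on the event that no honest node ever draws too many attackers. To obtain the error floor $\mathcal O(\delta G^2)$, it takes $s$ of order $\min\{n,\delta^{-1}\log(nT)\}$. The cost of a round therefore grows with both the network and the horizon. The convergence bound also contains a term polynomial in $n$, and it applies only when $\delta<1/8$.

We ask how little communication is needed. With a constant number of pulls, some nodes regularly hear from attackers only, so no aggregation rule can protect every round. Our algorithm bounds the damage of such rounds and repairs it in later ones.

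**Contributions.**

- **A protocol with one pull per round.** In Single-Pull Epidemic Learning (SPEL), a node downloads at most one vector and computes at most one stochastic gradient per round. It uses no shared randomness and no cryptography.
- **Guarantees independent of the network size.** For $\delta\le1/3-\gamma$, with any fixed $\gamma>0$, Theorem 5.6 gives every honest node the optimal error floor, up to a constant. The noise term is that of the best published methods with a trusted server. The number of rounds is, up to a constant, no larger than the iteration bound of RPEL, although each round is $s$ times cheaper.
- **Lower bounds.** The number of rounds is optimal in the low-noise regime (Proposition 5.8). The theorem cannot be extended to $\delta\ge1/3$ (Proposition 5.9).

## 2 Related Work

**Byzantine learning with a server.** An error of order $\delta G^2$ is unavoidable, and robust aggregation of momenta attains it (Karimireddy et al., 2022; Allouah et al., 2023). Shi et al. (2025) obtain the complexity $\tilde{\mathcal O}\big(\frac{L\Delta}{\varepsilon}(1+(\delta+\frac1n)\frac{\sigma^2}{\varepsilon})\big)$ and prove it optimal for methods built on a black-box robust aggregator. Allouah et al. (2024) study client sampling. Malinovsky et al. (2024) survive samples with a Byzantine majority by clipping gradient differences, an idea we reuse. Otsuka et al. (2025) do so by caching momenta. In all these works, the server holds a single trusted model.

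**Robust decentralized learning.** El-Mhamdi et al. (2021) reduce learning to approximate agreement on gradients and models, and we keep this division of labor. Farhadkhani et al. (2023) lower the gradient cost, still with all-to-all messages. Our model update is a one-sample form of ClippedGossip (He et al., 2022). Our agreement routine clips at an order statistic, as Gaucher et al. (2025) do. More recently, Touat et al. (2026) obtain polylogarithmic communication per node for $\delta<1/4$, using committees and secure computation.

**Epidemic protocols.** Epidemic Learning was introduced by de Vos et al. (2023) and made robust by El Mrini et al. (2025), which is the closest work to ours. Haeupler et al. (2025) compute scalar means and quantiles by adversarially robust gossip. Doerr et al. (2011) analyze consensus by medians of three values.

**Other tools.** We use centered clipping (Karimireddy et al., 2021), normalized descent (e.g., Cutkosky and Mehta, 2020) and exponential drift arguments (Hajek, 1982). Arranging gradient differences along a binary tree is known from private optimization (Arora et al., 2023). Here the tree serves to amortize communication.

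## 3 Problem Statement

### 3.1 Setting

Each node $i\in\{1,\dots,n\}$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and can draw independent, unbiased stochastic gradients of it. The honest nodes form a fixed unknown set $\mathcal H$ of size $h\ge n-b$, where $b\ge1$. We write $\delta=b/n$. The symbol $\operatorname{avg}$ denotes an average over honest indices, and $\bar v=\operatorname{avg}_j v_j$.

The objective is $F=\operatorname{avg}_j f_j$. All nodes start from a point $x^0$ with $F(x^0)-\inf F\le\Delta$. Except in the lower bounds, we assume

$$\delta\le \tfrac13-\gamma\qquad\text{for a fixed }\gamma\in(0,\tfrac13).$$

### 3.2 Threat model

A computationally unbounded adversary controls the other nodes. It sees all losses, all states and all random draws made so far, including the peers selected in the current round. It may answer each request differently. A missing answer is read as $0$. We use the same success criterion as El Mrini et al. (2025).

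**Definition 3.1.** An algorithm is *$(b,\varepsilon)$-resilient* if, against every such adversary, the output of each $i\in\mathcal H$ satisfies $\mathbb E\|\nabla F(\hat x_i)\|^2\le\varepsilon$.

### 3.3 Communication model

Rounds are synchronous. In one round, an honest node may compute one stochastic gradient, post one vector of $\mathbb R^d$, and read the vector of one node $J$. The index $J$ is uniform on $\{1,\dots,n\}$ and independent of the past and of the other draws.

We write $\operatorname{pull}(v)$ for the reply that a node receives when each honest $j$ posts $v_j$. Every occurrence of $\operatorname{pull}$ uses a new round.

## 4 Single-Pull Epidemic Learning

### 4.1 Algorithm

Let $\operatorname{clip}_r(z)=z\min\{1,r/\|z\|\}$ and $\operatorname{dir}(z)=z/\|z\|$, both equal to $0$ at $z=0$. SPEL uses two routines, which all honest nodes run together. We describe them from the viewpoint of node $i$.

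The first routine estimates, to accuracy $\alpha$, the mean of inputs whose spread is about $S$. Each node needs a rough guess $c_i$ of that mean.

> **Routine $\mathrm{Mean}(v,c;S,\alpha)$.** Let $\theta=(3/4)^{1/8}$, $r_k=\theta^kS^2/\alpha$ and $\Pi_i^k(z)=c_i+\operatorname{clip}_{r_k}(z-c_i)$. Let $m\ge0$ be the least integer with $\theta^{2m}S\le\alpha$. Set $v^0=v$.
>
> 1. For $k=0,\dots,m-1$, obtain $w,w'$ from two calls to $\operatorname{pull}(v^k)$, and set $v_i^{k+1}=\frac12\big(\Pi_i^k(w)+\Pi_i^k(w')\big)$.
> 2. Call $\operatorname{pull}(v^m)$ three times and apply $\Pi_i^m$ to the replies. Return an endpoint of a closest pair among these three points.

The second routine brings vectors of the unit ball close together. Fix an integer $R$ with $(1-\gamma/4)^R\le\gamma/32$, and a multiple $K$ of $3$ with $153R/(K\gamma^3)\le(\gamma/32)^2$. Both depend only on $\gamma$.

> **Routine $\mathrm{Agree}(v)$.** Repeat the following stage $R$ times, then return $v_i$.
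>
> 1. For $l=1,\dots,K$, let $w_l=\operatorname{clip}_1(\operatorname{pull}(v))$.
> 2. Let $\varrho$ be the $(K/3+1)$-th largest of the distances $\|w_l-v_i\|$.
> 3. Replace $v_i$ by $v_i+\frac1K\sum_l\operatorname{clip}_\varrho(w_l-v_i)$.

The main algorithm takes an accuracy $a>0$ with $a^2\ge\delta G^2$, where $L,\sigma,G$ are the constants of Section 5.2. Its parameters are

$$
B=\max\{1,\lceil\delta\sigma^2/a^2\rceil\},\qquad S_0=\max\{a,\sigma/\sqrt B\},\qquad S_*=\max\{S_0,G\},
$$

$$
\ell_*=\lfloor\log_4(S_*/S_0)\rfloor,\qquad \tau=\frac{\gamma a}{3L},\qquad N=2\lceil L\Delta/a^2\rceil .
$$

They satisfy $a\le S_0\le S_*\le a/\sqrt\delta$. For $t\ge0$, the *level* $\ell(t)$ is the largest $\ell\le\ell_*$ such that $2^\ell$ divides $t$.

> **Algorithm 1 (SPEL).** Set $c_i^{-N}=0$, and $x_i^t=x^0$ for all $t\le0$. For $t=-N,\dots,N-1$:
>
> 1. Let $g_i^t$ be the average of $B$ stochastic gradients of $f_i$ at $x_i^t$.
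> 2. Update the *anchor*: $c_i^{t+1}=c_i^t+\operatorname{clip}_{S_*}(\operatorname{pull}(g^t)-c_i^t)$. If $t<0$, skip steps 3 to 5.
> 3. Let $\ell=\ell(t)$. If $\ell=\ell_*$, set $y_i^t=\mathrm{Mean}(g^t,c^t;S_*,a)$. Otherwise let $t'=t-2^\ell$ and set $y_i^t=y_i^{t'}+\mathrm{Mean}(g^t-g^{t'},0;2^\ell S_0,2^{-\ell}a)$.
> 4. Set $u_i^t=\mathrm{Agree}(\operatorname{dir}(y^t))$.
> 5. Set $x_i^{t+1}=x_i^t-2\tau u_i^t+\operatorname{clip}_\tau(\operatorname{pull}(x^t)-x_i^t)$.
>
> **Output** $\hat x_i=x_i^{\hat t}$, where $\hat t$ is uniform among the $N/2$ indices $t\in\{0,\dots,N-1\}$ with the smallest $\|y_i^t\|$.

Step 3 estimates the gradient. Calls at higher levels take more rounds, but they are exponentially rarer. In step 5, a model moves by at most $3\tau$, whatever the node has received.

### 4.2 The one-third threshold

Consider two distant honest models. In step 5, the attackers can push each of them by $\delta\tau$ in expectation. If honest replies bring them together at speed $(1-\delta)\tau$, the net attraction is $(1-3\delta)\tau$.

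Individual pairs need not be attracted this strongly. The next inequality shows that the attraction does hold on average, even when distant pairs receive more weight. It is what lets us use an exponential potential in any dimension.

**Lemma 4.1.** *Let $q:[0,\infty)\to\mathbb R$ be nondecreasing and let $r>0$. If $e_1+e_2+e_3=0$, then*

$$\Big\langle\sum_{l=1}^3q(\|e_l\|)e_l,\ \sum_{l=1}^3\operatorname{clip}_r(e_l)\Big\rangle\le0 .$$

## 5 Theoretical Analysis

We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ and $V(z)=\operatorname{avg}_j\|z_j-\bar z\|^2$. All proofs are in Appendix A.

### 5.1 Single iteration guarantees

The outputs of Agree are close to each other for all inputs. If the inputs concentrate around a point, the outputs stay near that point.

**Lemma 5.1.** *Fix honest inputs $v_j$ and a point $w$, all in the unit ball. Let $u_j$ be the outputs of $\mathrm{Agree}(v)$. Then $\|u_i\|\le1$ and $\|u_i-u_k\|_{L^2}\le\gamma/8$ for all $i,k\in\mathcal H$. Moreover, there is a random variable $Z\ge0$, determined by the execution, such that $\|Z\|_{L^2}\le\gamma/4$ and*

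$$\|\bar u-w\|\le72\gamma^{-2}\operatorname{avg}_j\|v_j-w\|+Z .$$

The routine Mean takes $\mathcal O(1+\log(S/\alpha))$ rounds and reaches any accuracy down to order $\sqrt\delta S$. In the next lemma, the $p_j$ are truncated versions of the inputs, used only in the analysis.

**Lemma 5.2.** *Let $0<\sqrt\delta S\le\alpha\le S$. Let $\mu$ and $(v_j,c_j,p_j)_{j\in\mathcal H}$ be random vectors determined before the call. Suppose that, for some $\Lambda\ge1$,*

$$\big\|\operatorname{avg}_j\|v_j-p_j\|\big\|_{L^2}\le\Lambda\alpha,\qquad \|\bar p-\mu\|_{L^4}\le\Lambda\alpha,$$

$$\|V(p)\|_{L^2}\le\Lambda S^2,\qquad \max_{j\in\mathcal H}\|c_j-\mu\|_{L^6}\le\Lambda S .$$

*Then each honest output $y_i$ of $\mathrm{Mean}(v,c;S,\alpha)$ satisfies $\|y_i-\mu\|_{L^2}\le C_\Lambda\alpha$, where $C_\Lambda$ depends only on $\Lambda$.*

### 5.2 Convergence rates

We make the same three assumptions as El Mrini et al. (2025).

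**Assumption 5.3 (Smoothness).** For each $i\in\mathcal H$, the gradient $\nabla f_i$ is $L$-Lipschitz.

**Assumption 5.4 (Noise).** Honest stochastic gradients have variance at most $\sigma^2$ at every point.

**Assumption 5.5 (Heterogeneity).** For all $x$, $\operatorname{avg}_j\|\nabla f_j(x)-\nabla F(x)\|^2\le G^2$.

Since $\|\nabla F(x^0)\|^2\le2L\Delta$, only targets $\varepsilon\le2L\Delta$ are of interest.

**Theorem 5.6.** *For each $\gamma\in(0,1/3)$ there is a constant $C_\gamma\ge1$ with the following property. Let $1\le b\le(1/3-\gamma)n$, let Assumptions 5.3 to 5.5 hold, and let $\varepsilon>0$ satisfy $C_\gamma\delta G^2\le\varepsilon\le2L\Delta$. Then Algorithm 1 with $a^2=\varepsilon/C_\gamma$ is $(b,\varepsilon)$-resilient. It runs for*

$$
T=\mathcal O_\gamma\left(\frac{L\Delta}{\varepsilon}\Big(1+\frac{\delta\sigma^2}{\varepsilon}+\log\big(1+\tfrac{\sigma^2}{\varepsilon}\big)\Big)+\log\big(1+\tfrac{G^2}{\varepsilon}\big)\right)\tag{1}
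$$

*rounds. In addition, for all $i,k\in\mathcal H$,*

$$
\max_{0\le t<N}\mathbb E\|x_i^t-x_k^t\|^2\le\frac{\varepsilon}{L^2},\qquad \frac1N\sum_{t=0}^{N-1}\mathbb E\|\nabla F(x_i^t)\|\le\sqrt\varepsilon .\tag{2}
$$

Solving (1) for $\varepsilon$ gives a rate.

**Corollary 5.7.** *Let $1\le b\le(1/3-\gamma)n$ and let Assumptions 5.3 to 5.5 hold. There is $c_\gamma>0$ such that, for every $T\ge1$, $(b,\varepsilon)$-resilience is achievable in $T$ rounds with*

$$
\varepsilon=\mathcal O_\gamma\left(\delta G^2+\sqrt{\frac{\delta L\Delta\sigma^2}{T}}+\frac{L\Delta}{T}\log\Big(2+\frac{\sigma^2T}{L\Delta}\Big)+G^2e^{-c_\gamma T}\right).
$$

**Remark.** For a fixed fraction $\delta\in(0,1/3)$, the other terms of (1) absorb both logarithms. Each node then downloads $\mathcal O(L\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$ vectors in total, however large the network is.

### 5.3 Discussion

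**Comparison with RPEL.** With an order-optimal aggregation rule, the main theorem of El Mrini et al. (2025) reaches an error $\varepsilon\gtrsim\delta G^2$, with a prescribed probability over the sampling, after

$$
T'=\mathcal O\left(\frac{L\Delta}{\varepsilon}\Big(1+\frac{\delta\sigma^2}{\varepsilon}+\sqrt{\frac{b(\sigma^2+G^2)}{\varepsilon}}\Big)\right)
$$

iterations. Each iteration uses $s\asymp\min\{n,\delta^{-1}\log(nT')\}$ pulls. Since $\log(1+u)\le\sqrt u$, the bound (1) is never of larger order than this one. Theorem 5.6 thus saves at least a factor of order $s$ in communication, and it replaces the term in $\sqrt b$ by logarithms.

Their proof also needs a robustness coefficient $\kappa<1/6$. A rule that tolerates a fraction $\hat\delta$ of corrupted inputs has $\kappa\ge\hat\delta/(1-2\hat\delta)$ (Allouah et al., 2023). This is why that result is limited to $\delta<1/8$.

**Optimality.** Take $x^0=0$. An algorithm is *zero-respecting* if, when all nodes are honest, its queries and outputs are supported on coordinates where some gradient from an earlier round was nonzero. SPEL has this property. Parts (i) and (iii) below are known (Karimireddy et al., 2022; Carmon et al., 2020), and we restate them in our model.

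**Proposition 5.8.** *Let $\sigma=0$, $G>0$, $1\le b<n/2$ and $0<\varepsilon\le L\Delta/1824$. Suppose that a $T$-round algorithm in the model of Section 3.3 is $(b,\varepsilon)$-resilient on all instances, in all dimensions. Then:*

- *(i) $\varepsilon>\delta G^2/9$;*
- *(ii) $T>\log_2\big(G^2/(36\varepsilon)\big)$;*
- *(iii) if the algorithm is zero-respecting, $T\ge\lfloor L\Delta/(1824\varepsilon)\rfloor$.*

Hence, for $\delta\le1/3-\gamma$ and $\max\{\sigma^2,C_\gamma\delta G^2\}\le\varepsilon\le L\Delta/1824$, the optimal number of rounds for zero-respecting algorithms is

$$\Theta_\gamma\big(L\Delta/\varepsilon+\log(1+G^2/\varepsilon)\big).$$

The next result adapts the covering argument of Fischer et al. (1986).

**Proposition 5.9.** *Let $3\le n\le3b$, $\sigma=0$ and $L,G,\varepsilon>0$. If $\Delta$ is large enough, no algorithm produces iterates satisfying (2) on all instances. This holds for any finite number of rounds, even with all-to-all communication.*

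**Limitations.** Our constants are large, and the tuning uses $\delta,L,\Delta,\sigma$ and $G$. The bound on the squared gradient concerns the selected output, for which a node stores its iterates. For a uniformly chosen iterate we prove only (2). The term $\delta L\Delta\sigma^2/\varepsilon^2$ matches Shi et al. (2025), but we do not prove that the noise terms of (1) are necessary for arbitrary algorithms. Finally, Proposition 5.9 does not exclude resilience for $\delta\ge1/3$ if the honest models may drift apart.

## 6 Conclusion

One random pull per round gives every honest node the optimal error floor, up to a constant, for any Byzantine fraction bounded away from one third. The number of rounds does not grow with the network, and it is optimal for zero-respecting algorithms when the noise is small. It remains open whether the term $\log(1+\sigma^2/\varepsilon)$ is needed, and whether the same guarantees are possible without knowing the problem constants.

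## References

- Allouah, Farhadkhani, Guerraoui, Gupta, Pinot, Stephan (2023). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*.
- Allouah et al. (2024). Byzantine-robust federated learning: Impact of client subsampling and local updates. arXiv:2402.12780.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*; arXiv:1912.02365.
- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*; arXiv:2206.00846.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. *ICML*.
- de Vos et al. (2023). Epidemic Learning: Boosting decentralized learning with randomized communication. arXiv:2310.01972.
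- Doerr, Goldberg, Minder, Sauerwald, Scheideler (2011). Stabilizing consensus with the power of two choices. *SPAA*.
- El-Mhamdi et al. (2021). Collaborative learning in the jungle (decentralized, Byzantine, heterogeneous, asynchronous and nonconvex learning). *NeurIPS*.
- El Mrini, Farhadkhani, Guerraoui (2025). Robust and efficient collaborative learning. arXiv:2510.08311.
- Farhadkhani et al. (2023). Robust collaborative learning with linear gradient overhead. *ICML*.
- Fischer, Lynch, Merritt (1986). Easy impossibility proofs for distributed consensus problems. *Distributed Computing*.
- Gaucher, Dieuleveut, Hendrikx (2025). Unified breakdown analysis for Byzantine robust gossip. *ICML*; arXiv:2410.10418.
- Haeupler, Kaufmann, Ravi, Schaller (2025). Adversarially-robust gossip algorithms for approximate quantile and mean computations. arXiv:2502.15320.
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*.
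- He, Karimireddy, Jaggi (2022). Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.
- Karimireddy, He, Jaggi (2021). Learning from history for Byzantine robust optimization. *ICML*.
- Karimireddy, He, Jaggi (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.
- Malinovsky, Richtárik, Horváth, Gorbunov (2024). Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. *NeurIPS*; arXiv:2311.14127.
- Otsuka, Takezawa, Yamada (2025). Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation. arXiv:2509.02970.
- Shi, Peng, Yuan, Wang, Ling (2025). Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
- Touat, Sabater, Maouche, Ben Mokhtar (2026). Giskard: Byzantine robust and private aggregation for large-scale decentralized learning. arXiv:2606.19129.

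## A Proofs

### A.1 Notations

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything that precedes iteration $t$. The letter $C$ denotes constants that depend only on $\gamma$, or only on $\Lambda$ in Section A.5. We set $D_t=\operatorname{avg}_j\|x_j^t-\bar x^t\|$.

Since $b\ge1$ and $h\ge2n/3$,

$$1/h\le3\delta/2.\tag{3}$$

For $x\ge0$ and $r>0$, we use the bounds $(x-r)_+\le x^2/(4r)$ and $(x-r)_+\le x^3/r^2$. For independent centered random vectors $\xi_l$, expanding the fourth power and applying Cauchy–Schwarz gives

$$\mathbb E\Big\|\sum_l\xi_l\Big\|^4\le\sum_l\mathbb E\|\xi_l\|^4+3\sum_{l\ne l'}\mathbb E\|\xi_l\|^2\,\mathbb E\|\xi_{l'}\|^2.\tag{4}$$

Let $\Phi_\lambda(z)=\cosh(\lambda\|z\|)$. Its gradient is $q(\|z\|)z$, where $q(r)=\lambda\sinh(\lambda r)/r$ is nondecreasing. Its Hessian has norm at most $\lambda^2\Phi_\lambda(z)$, and $\Phi_\lambda(z+e)\le \exp(\lambda\|e\|)\Phi_\lambda(z)$. Taylor's formula therefore gives, for $\|e\|\le6$ and $6\lambda\le\ln2$,

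$$\Phi_\lambda(z+e)\le(1+36\lambda^2)\Phi_\lambda(z)+\langle\nabla\Phi_\lambda(z),e\rangle.\tag{5}$$

We apply this with $\lambda$ equal to $\omega=\gamma/36$ or to $\nu=\gamma\omega/2$.

### A.2 Auxiliary lemmas

Let $P$ be the random operator $(Pz)_i=\frac12(z_{I_i}+z_{I_i'})$, $i\in\mathcal H$, whose $2h$ indices are independent and uniform on $\mathcal H$.

**Lemma A.1.** *For a fixed family $z$ with $V=V(z)$,*

$$\mathbb E\,V(Pz)^2\le\tfrac34V^2,\qquad \mathbb E\|\overline{Pz}-\bar z\|^4\le V^2/h^2 .$$

*If the $z_j$ are nonnegative scalars and $Q$ is a product of independent copies of $P$, then $\mathbb E(\overline{Qz})^2\le2\bar z^2$.*

*Proof.* Note that $\operatorname{avg}_j\|z_j-\bar z\|^4\le hV^2$. We have $V(Pz)\le\operatorname{avg}_i\|(Pz)_i-\bar z\|^2$. The $h$ terms of this average are independent and have mean $V/2$. By (4), their second moments are at most $(2hV^2+6V^2)/16\le hV^2/2$. Hence $\mathbb EV(Pz)\le V/2$ and $\mathbb EV(Pz)^2\le V^2/4+V^2/2$.

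The vector $\overline{Pz}-\bar z$ is an average of $2h$ independent centered terms. Its second moment is $V/(2h)$. By (4), its fourth moment is at most $(2h^2+12h^2)V^2/(2h)^4\le V^2/h^2$.

Under successive copies of $P$, the means form a martingale. Thus $\mathbb E(\overline{Qz})^2\le\bar z^2+\sum_{k\ge0}2^{-k}V/(2h)=\bar z^2+V/h$. For nonnegative scalars, $V\le\operatorname{avg}_jz_j^2\le h\bar z^2$. ∎

The next lemma concerns a point that takes clipped steps toward random members of a moving cloud. Positions are measured from the center of the cloud.

**Lemma A.2.** *Let $r>0$. Let $(z_t)_{t\ge t_0}$ be adapted, with $z_{t_0}$ deterministic and*

$$z_{t+1}=z_t+\operatorname{clip}_r(w_t-z_t)+q_t,\qquad \|q_t\|\le5r,\qquad\|\mathbb E_tq_t\|\le(\delta+\gamma)r .$$

*Suppose there are events $\mathcal E_t$ with $\mathbb P_t(\mathcal E_t)\ge1-\delta$ such that $\rho_t=\mathbb E_t[\|w_t\|\mathbf 1_{\mathcal E_t}]$ satisfies $\mathbb E\exp(\omega\rho_t/r)\le8/\gamma$. Then*

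$$\mathbb E\Phi_\nu(z_t/r)\le(1-\gamma\nu/2)^{t-t_0}\Phi_\nu(z_{t_0}/r)+C .$$

*Proof.* Rescale so that $r=1$. The increments of $z_t$ then have norm at most $6$.

Let $\|z\|\ge1$ and $M=\max\{1,\|w-z\|\}$. Then $|M-\|z\||\le\|w\|$, and so

$$\|\operatorname{clip}_1(w-z)+\operatorname{dir}(z)\|=\Big\|\frac{w}{\|z\|}+\frac{w-z}{M}\cdot\frac{\|z\|-M}{\|z\|}\Big\|\le\frac{2\|w\|}{\|z\|}.$$

Suppose first that $\|z_t\|\ge1+2\rho_t/\gamma$. We use the last bound on $\mathcal E_t$, and $\|\operatorname{clip}_1(\cdot)\|\le1$ on its complement:

$$\mathbb E_t\langle\operatorname{dir}(z_t),z_{t+1}-z_t\rangle\le-(1-\delta)+\frac{2\rho_t}{\|z_t\|}+\delta+(\delta+\gamma)\le-\gamma .$$

Now (5), $\sinh\ge\cosh-1$ and $36\nu\le\gamma/2$ give $\mathbb E_t\Phi_\nu(z_{t+1})\le(1-\gamma\nu/2)\Phi_\nu(z_t)+1$.

In the other case, $\Phi_\nu(z_{t+1})\le\exp(\nu(7+2\rho_t/\gamma))\le2\exp(\omega\rho_t)$. Together, the two cases give

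$$\mathbb E\Phi_\nu(z_{t+1})\le(1-\gamma\nu/2)\,\mathbb E\Phi_\nu(z_t)+1+16/\gamma .$$

Iterating proves the lemma. ∎

### A.3 Proof of Lemma 4.1

Order the vectors so that $\|e_1\|\ge\|e_2\|\ge\|e_3\|$. Write $q_l=q(\|e_l\|)$ and $\operatorname{clip}_r(e_l)=k_le_l$, with $k_l=1$ if $e_l=0$. Then $q_1\ge q_2\ge q_3$ and $k_1\le k_2\le k_3$. Eliminating $e_2$ gives

$$\sum_lq_le_l=(q_1-q_2)e_1+(q_2-q_3)(-e_3),$$

$$-\sum_lk_le_l=(k_2-k_1)e_1+(k_3-k_2)(-e_3).$$

Both are nonnegative combinations of $e_1$ and $-e_3$. Since $2\langle e_1,-e_3\rangle=\|e_1\|^2+\|e_3\|^2-\|e_2\|^2\ge0$, their inner product is nonnegative. ∎

### A.4 Proof of Lemma 5.1

Each update is a convex combination of points of the unit ball, so all honest values stay in that ball.

**One stage.** Let $A\subseteq\mathcal H$ be determined before the stage, with $\pi=|A|/n\ge2/3+3\gamma/4$. Let $D$ and $\bar v_A$ be the diameter and the mean of the values held in $A$. Say that a node $i\in A$, with draws $J_1,\dots,J_K$, *succeeds* if at most $K/3$ of its draws lie outside $A$ and

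$$\Big\|\frac1K\sum_{l:J_l\in A}(v_{J_l}-v_i)-\pi(\bar v_A-v_i)\Big\|\le\frac{\gamma D}{4}.$$

By Chebyshev's inequality, $i$ fails with probability at most $\frac4{9K\gamma^2}+\frac{16}{K\gamma^2}\le\frac{17}{K\gamma^2}$.

Suppose that $i$ succeeds. At most $K/3$ of its distances exceed $D$, so $\varrho\le D$ and its value moves by at most $D$. The draws outside $A$ contribute at most $\varrho/3$ to the update. Clipping alters at most $K/3$ replies from $A$, each by at most $D-\varrho$. The new value is therefore within $D/3+\gamma D/4$ of $(1-\pi)v_i+\pi\bar v_A$. It follows that the new values of the successful nodes have diameter at most

$$(1-\pi)D+2D/3+\gamma D/2\le(1-\gamma/4)D .$$

**All stages.** Fix $A_0\subseteq\mathcal H$ with $|\mathcal H\setminus A_0|\le\gamma n/8$, and let $d_0$ be the diameter of its inputs. As long as $|A_0\setminus A_r|\le\gamma n/8$, the set $A_r$ is large enough for the previous step, and we let $A_{r+1}$ be the set of its successful members. Otherwise we set $A_{r+1}=A_r$.

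Each node is removed with probability at most $p=17R/(K\gamma^2)$. By Markov's inequality, $|A_0\setminus A_R|>\gamma n/8$ has probability at most $8p/\gamma$. Fix $i,k\in A_0$. Outside an event of probability at most $2p+8p/\gamma\le9p/\gamma\le(\gamma/32)^2$, every stage contracts and both nodes succeed throughout. In that case,

$$\|u_i-u_k\|\le\gamma d_0/32,\qquad\|u_i-v_i\|\le4d_0/\gamma.\tag{6}$$

**Agreement.** Take $A_0=\mathcal H$, so that $d_0\le2$. Then $\|u_i-u_k\|_{L^2}\le\gamma/16+2\cdot\gamma/32=\gamma/8$.

**Distance to $w$.** Let $e=\operatorname{avg}_j\|v_j-w\|$ and $A_0=\{j\in\mathcal H:\|v_j-w\|\le8e/\gamma\}$. This set is admissible by Markov's inequality, and $d_0\le16e/\gamma$. Fix $i=k\in A_0$. When (6) holds, $\|u_i-w\|\le8e/\gamma+64e/\gamma^2\le72e/\gamma^2$. The claim follows with

$$Z=\|\bar u-u_i\|+2\cdot\mathbf 1\{\text{(6) fails}\},$$

whose $L^2$ norm is at most $\gamma/8+\gamma/16$. ∎

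### A.5 Proof of Lemma 5.2

The choice of $m$ and (3) give

$$\theta^{2m}S\le\alpha\le2\theta^{2m}S,\qquad S^2/h\le\tfrac32\alpha^2,\qquad\delta r_k\le\theta^k\alpha.\tag{7}$$

**An ideal process.** For the analysis, replace every Byzantine index drawn in step 1 by a fresh uniform element of $\mathcal H$. The resulting indices of layer $k$ define a copy $P_k$ of $P$, independent of everything before that layer. Set $p^0=p$ and $p^{k+1}=P_kp^k$. Lemma A.1 and (7) yield

$$\|V(p^k)\|_{L^2}\le\Lambda\theta^{4k}S^2,\qquad \|\bar p^k-\mu\|_{L^4}\le\Lambda\alpha+\sum_{l<k}\sqrt{\Lambda/h}\;\theta^{2l}S\le C\alpha.\tag{8}$$

**Errors created in one layer.** Define

$$o_j^k=(\|p_j^k-\mu\|-r_k/2)_+,\qquad \chi_i^k=(\|c_i-\mu\|-r_k/2)_+ .$$

Let $\beta_i^k\in\{0,1,2\}$ count the Byzantine draws of node $i$ in layer $k$. We have $\bar o^k\le(V(p^k)+\|\bar p^k-\mu\|^2)/(2r_k)$ and $\chi_i^k\le4\|c_i-\mu\|^3/r_k^2$. The variable $h\bar\beta^k$ is binomial, so $\mathbb E(\bar\beta^k)^2\le4\delta^2+2\delta/h\le7\delta^2$. Using (7) and (8), we get, for $k\le m$ (and $k<m$ in the last bound),

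$$\|\bar o^k\|_{L^2}\le C\theta^{3k}\alpha,\qquad\|\chi_i^k\|_{L^2}\le C\theta^{2(m-k)}\alpha,\qquad r_k\|\bar\beta^k\|_{L^2}\le3\theta^k\alpha.\tag{9}$$

**Propagation.** Let $e_j^k=\|v_j^k-p_j^k\|$. The map $\Pi_i^k$ is the projection onto a ball of radius $r_k$. It is nonexpansive, and $\|\Pi_i^k(p_j^k)-p_j^k\|\le o_j^k+\chi_i^k$.

After projection, a reply from an honest node $j$ is thus within $e_j^k+o_j^k+\chi_i^k$ of $p_j^k$. A Byzantine reply whose index was replaced by $j$ is within $2r_k+o_j^k+\chi_i^k$ of $p_j^k$. Hence, entrywise,

$$e^{k+1}\le P_k(e^k+o^k)+\chi^k+r_k\beta^k .$$

The operators $P_k$ have nonnegative entries, so

$$e^m\le P_{m-1}\cdots P_0\,e^0+\sum_{k<m}P_{m-1}\cdots P_k\,o^k+\sum_{k<m}P_{m-1}\cdots P_{k+1}(\chi^k+r_k\beta^k).$$

In each term, the nonnegative vector is independent of the operators applied to it. The last part of Lemma A.1 and the geometric bounds (9) give

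$$\|\bar e^m\|_{L^2}\le\sqrt2\Big(\|\bar e^0\|_{L^2}+\sum_{k<m}\big(\|\bar o^k\|_{L^2}+\|\bar\chi^k\|_{L^2}+r_k\|\bar\beta^k\|_{L^2}\big)\Big)\le C\alpha.\tag{10}$$

**The last step.** Let $J_1,J_2,J_3$ be the final draws of node $i$. The $l$-th projected reply is within $Y_l$ of $\mu$, where

$$Y_l=\chi_i^m+\begin{cases}\|v_{J_l}^m-\mu\|&\text{if }J_l\in\mathcal H,\\ 2r_m&\text{otherwise.}\end{cases}$$

Given the past, the $Y_l$ are independent, and each has mean at most

$$Y=\chi_i^m+\bar e^m+V(p^m)^{1/2}+\|\bar p^m-\mu\|+2\delta r_m .$$

By (7) to (10), $\|Y\|_{L^2}\le C\alpha$.

Let $M$ be the median of $Y_1,Y_2,Y_3$. Two of the three points lie within $M$ of $\mu$. A closest pair has length at most $2M$ and contains one of these two points. Therefore $\|y_i-\mu\|\le3M$. Since $M^2\le Y_1Y_2+Y_1Y_3+Y_2Y_3$, we conclude that $\mathbb E\|y_i-\mu\|^2\le27\,\mathbb EY^2\le C\alpha^2$. ∎

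### A.6 Proof of Theorem 5.6

We analyze Algorithm 1 for any $a>0$ with $a^2\ge\delta G^2$, and we choose $C_\gamma$ in Step 5.

**Step 1: the models stay together on average.** In this step, we measure lengths in units of $\tau$. Let $z_{ik}=x_i^t-x_k^t$ and $\Psi_t=\operatorname{avg}_{i,k}\Phi_\omega(z_{ik})$. During iteration $t\ge0$, the vector $z_{ik}$ changes by at most $6$. Its conditional expected change is

$$\frac hn\operatorname{avg}_j\big[\operatorname{clip}_1(z_{ji})+\operatorname{clip}_1(z_{kj})\big]+e_{ik},\qquad\|e_{ik}\|\le2\delta+\gamma .$$

Here $2\delta$ accounts for the Byzantine replies in step 5 of the algorithm, and $\gamma$ bounds $2\,\mathbb E_t\|u_i^t-u_k^t\|$ by Lemma 5.1.

Apply Lemma 4.1 to $z_{ik}+z_{kj}+z_{ji}=0$ and average over all triples. By cyclic symmetry,

$$\operatorname{avg}_{i,j,k}\big\langle\nabla\Phi_\omega(z_{ik}),\operatorname{clip}_1(z_{ji})+\operatorname{clip}_1(z_{kj})\big\rangle\le-\operatorname{avg}_{i,k}\big\langle\nabla\Phi_\omega(z_{ik}),\operatorname{clip}_1(z_{ik})\big\rangle .$$

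The conditional expectation of the linear term in (5), averaged over pairs, is thus at most

$$\operatorname{avg}_{i,k}\ \omega\sinh(\omega\|z_{ik}\|)\Big[-(1-\delta)\min\{1,\|z_{ik}\|\}+2\delta+\gamma\Big].$$

The bracket is at most $-2\gamma+\mathbf 1\{\|z_{ik}\|<1\}$. Since $\sinh\ge\cosh-1$ and $\sinh\omega\le1$, the whole expression is at most $-2\gamma\omega\Psi_t+2\omega$. As $36\omega^2=\gamma\omega$, we obtain

$$\mathbb E_t\Psi_{t+1}\le(1-\gamma\omega)\Psi_t+2\omega .$$

Starting from $\Psi_0=1$, induction gives $\mathbb E\Psi_t\le2/\gamma$. Since $D_t\le\operatorname{avg}_{i,k}\|x_i^t-x_k^t\|$, Jensen's inequality gives, in the original units,

$$\mathbb E\exp(\omega D_t/\tau)\le4/\gamma.\tag{11}$$

This also holds for $t<0$, where $D_t=0$.

**Step 2: each model and each anchor is close to its target.** Fix $i\in\mathcal H$. We apply Lemma A.2 twice. Each time, $\mathcal E_t$ is the event that the relevant pull reaches an honest node.

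First take $z_t=x_i^t-\bar x^t$, $r=\tau$ and $t_0=0$. The vector $w_t$ is the reply in step 5 minus $\bar x^t$, so $\rho_t\le D_t$ and (11) applies. The perturbation $q_t$ equals $-2\tau(u_i^t-\bar u^t)$ minus the honest average of the clipped terms in step 5. Hence $\|q_t\|\le5\tau$. Because $\operatorname{clip}_\tau$ is odd, the honest replies cancel in the conditional expectation of that average. With Lemma 5.1, this gives $\|\mathbb E_tq_t\|\le(\delta+\gamma)\tau$.

Next take $z_t=c_i^t-\nabla F(\bar x^t)$, $r=S_*$ and $t_0=-N$. Now $w_t$ is the reply in step 2 minus $\nabla F(\bar x^t)$, and

$$\rho_t\le\sigma/\sqrt B+G+LD_t\le2S_*+LD_t .$$

Since $L\tau\le S_*$, the bound (11) gives $\mathbb E\exp(\omega\rho_t/S_*)\le8/\gamma$. The perturbation $q_t=\nabla F(\bar x^t)-\nabla F(\bar x^{t+1})$ has norm at most $3L\tau\le\gamma S_*$. Finally, $\|z_{-N}\|\le\sqrt{2L\Delta}\le S_*\sqrt N$. For $t\ge0$, the initial term in Lemma A.2 is therefore at most $\exp(\nu(\sqrt N-\gamma N/2))\le\exp(\nu/(2\gamma))\le2$.

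A bounded exponential moment implies a bounded sixth moment. So for $0\le t<N$,

$$\|x_i^t-\bar x^t\|_{L^6}\le Ca/L,\qquad\|c_i^t-\nabla F(\bar x^t)\|_{L^6}\le CS_*.\tag{12}$$

**Step 3: the gradient estimates are accurate.** Let $\mu^t=\operatorname{avg}_j\nabla f_j(x_j^t)$ and $\xi_j^t=g_j^t-\nabla f_j(x_j^t)$. By (12), $\|\mu^t-\nabla F(\bar x^t)\|_{L^6}\le Ca$.

Consider a call to Mean with parameters $(S,\alpha)$. We have $\sqrt\delta S\le\alpha\le S$, because $4^{\ell_*}S_0\le S_*\le a/\sqrt\delta$. For any iteration $t$, set $\hat\xi_j^t=\operatorname{clip}_{r_0}(\xi_j^t)$, where $r_0=S^2/\alpha$. Given the past, the $\xi_j^t$ are independent and centered, with second moments at most $S^2$. We claim that

$$\big\|\operatorname{avg}_j\|\xi_j^t-\hat\xi_j^t\|\big\|_{L^2}\le C\alpha,\qquad\big\|\operatorname{avg}_j\hat\xi_j^t\big\|_{L^4}\le C\alpha,\qquad\big\|\operatorname{avg}_j\|\hat\xi_j^t\|^2\big\|_{L^2}\le CS^2.\tag{13}$$

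Each bound follows from conditional independence and $S^2/h\le\frac32\alpha^2$:

- In the first average, the terms have mean at most $S^2/(4r_0)=\alpha/4$ and variance at most $S^2$.
- In the second, the mean has norm at most $\alpha/4$. By (4), the centered part has fourth moment at most $4r_0^2S^2/h^3+3S^4/h^2\le C\alpha^4$.
- In the third, the terms have mean at most $S^2$ and variance at most $r_0^2S^2$, and $r_0^2S^2/h\le\frac32S^4$.

If $\ell(t)=\ell_*$, take $\mu=\mu^t$ and $p_j=\nabla f_j(x_j^t)+\hat\xi_j^t$. Then

$$V(p)\le3G^2+3L^2\operatorname{avg}_j\|x_j^t-\bar x^t\|^2+3\operatorname{avg}_j\|\hat\xi_j^t\|^2 .$$

By (12) and (13), the hypotheses of Lemma 5.2 hold with $\Lambda=C$. Thus $\|y_i^t-\mu^t\|_{L^2}\le Ca$.

If $\ell=\ell(t)<\ell_*$, take $\mu=\mu^t-\mu^{t'}$ and

$$p_j=\nabla f_j(x_j^t)-\nabla f_j(x_j^{t'})+\hat\xi_j^t-\hat\xi_j^{t'} .$$

Models move by at most $3\tau$ per iteration, so $\|\nabla f_j(x_j^t)-\nabla f_j(x_j^{t'})\|\le3L\tau2^\ell\le S$. In particular $\|\mu\|\le S$, so the guess $0$ is admissible. By (13), Lemma 5.2 applies again, and

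$$\|y_i^t-\mu^t\|_{L^2}\le\|y_i^{t'}-\mu^{t'}\|_{L^2}+C2^{-\ell}a .$$

We have $t'\ge0$ and $\ell(t')>\ell(t)$, so unrolling this inequality visits each level at most once. Hence

$$\|y_i^t-\nabla F(\bar x^t)\|_{L^2}\le Ca\qquad(i\in\mathcal H,\ 0\le t<N).\tag{14}$$

**Step 4: descent.** Let $\phi_t=\|\nabla F(\bar x^t)\|$, $w^t=\operatorname{dir}(\nabla F(\bar x^t))$ and $E_t=\operatorname{avg}_j\|y_j^t-\nabla F(\bar x^t)\|$. For all vectors $y,g$, we have $\|g\|\,\|\operatorname{dir}(y)-\operatorname{dir}(g)\|\le2\|y-g\|$. Lemma 5.1, applied conditionally on the history before the call to Agree, then gives

$$\phi_t\|\bar u^t-w^t\|\le CE_t+\phi_tZ_t,\qquad\mathbb E_tZ_t^2\le(\gamma/4)^2,$$

where $Z_t$ is determined by the end of iteration $t$. The step $\bar x^{t+1}-\bar x^t$ is within $\tau$ of $-2\tau\bar u^t$. By smoothness,

$$F(\bar x^{t+1})\le F(\bar x^t)-\tau\phi_t+2\tau\phi_t\|\bar u^t-w^t\|+\tfrac92L\tau^2 .$$

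Let $\Sigma=\sum_{t=0}^{N-1}\phi_t$. It is a bounded random variable, because the steps are bounded. Summing over $t$ gives

$$\Sigma\le\frac\Delta\tau+\frac92NL\tau+C\sum_tE_t+2\sum_t\phi_tZ_t .$$

Write $Z_t=\mathbb E_tZ_t+(Z_t-\mathbb E_tZ_t)$. Martingale differences are orthogonal, so

$$\Big\|\sum_t\phi_tZ_t\Big\|_{L^2}\le\frac\gamma4\|\Sigma\|_{L^2}+\frac\gamma4\Big(\mathbb E\sum_t\phi_t^2\Big)^{1/2}\le\frac\gamma2\|\Sigma\|_{L^2}.$$

With (14) and $\Delta/\tau\le CNa$, we obtain $(1-\gamma)\|\Sigma\|_{L^2}\le CNa$. Therefore

$$\|\Sigma/N\|_{L^2}\le Ca.\tag{15}$$

**Step 5: the output.** Let $M_i=\frac1N\sum_{t=0}^{N-1}\|y_i^t\|$. By (14) and (15), $\|M_i\|_{L^2}\le Ca$. Each of the $N/2$ eligible indices satisfies $\|y_i^t\|\le2M_i$. By (12) and (14),

$$\mathbb E\|\nabla F(\hat x_i)\|^2\le8\,\mathbb EM_i^2+\frac4N\sum_{t=0}^{N-1}\mathbb E\|y_i^t-\nabla F(x_i^t)\|^2\le Ca^2 .$$

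By (12) and (15), the two quantities in (2) are at most $Ca^2/L^2$ and $Ca$. Taking $a^2=\varepsilon/C_\gamma$ with $C_\gamma$ large enough proves resilience and (2). The requirement $a^2\ge\delta G^2$ is exactly the hypothesis $\varepsilon\ge C_\gamma\delta G^2$.

**Step 6: the number of rounds.** Apart from its call to Mean, each of the $2N$ iterations takes at most $B+RK+2$ rounds. The call at iteration $t$ has $S/\alpha\le4^{\ell(t)+1}S_0/a$, so it takes $\mathcal O(1+\ell(t)+\log(S_0/a))$ rounds. Moreover,

$$\sum_{t=0}^{N-1}\ell(t)\le\ell_*+\sum_{\ell\ge1}N2^{-\ell}=\ell_*+N .$$

Thus $T\le CN(B+\log(S_0/a))+C\ell_*$. Since $S_0/a\le\max\{1,\sigma/a\}$ and $4^{\ell_*}\le\max\{1,G/a\}$, this gives (1). ∎

### A.7 Proof of Corollary 5.7

Let $\varepsilon$ be $M$ times the sum displayed in the corollary, for a large constant $M\ge C_\gamma$. If $\varepsilon>2L\Delta$, output $x^0$.

Otherwise $T\ge(M\ln2)/2$ and $\varepsilon\ge L\Delta/T$. The three terms of (1) that contain $L\Delta$ then sum to $\mathcal O(T/M)$. The last term is at most $1+c_\gamma T$. For $M$ large and $c_\gamma$ small, both depending only on $\gamma$, Algorithm 1 ends within $T$ rounds. ∎

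### A.8 Proof of Proposition 5.8

For (i) and (ii), take $d=1$ and $f_j(x)=\frac L2x^2-z_jx$. Let $z_j=\pm3\sqrt\varepsilon\,n/k$, with a common sign, on a set $A$ of $k$ nodes, and $z_j=0$ elsewhere. If all nodes are honest, then $F'(x)=Lx\mp3\sqrt\varepsilon$. The initial gap is $9\varepsilon/(2L)\le\Delta$, and the heterogeneity is at most $9\varepsilon n/k$.

**(i)** Suppose that $9\varepsilon\le\delta G^2$. The instance with $k=b$ and the plus sign is admissible. A node outside $A$ cannot distinguish it from the instance in which $A$ is Byzantine and behaves identically. There, $F'(x)=Lx$. Since $(Lx)^2+(Lx-3\sqrt\varepsilon)^2\ge9\varepsilon/2$ for all $x$, resilience fails on one of the two instances.

**(ii)** Take $k=\lceil9\varepsilon n/G^2\rceil$. By (i), $k\le18\varepsilon n/G^2$. Suppose that $2^T\le G^2/(36\varepsilon)$, so that $2^Tk/n\le1/2$. Let all nodes be honest, and draw $A$ and the sign uniformly at random.

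Given the pulls, the output of a fixed node depends on the losses of a set of at most $2^T$ nodes, and this set is independent of $A$. It misses $A$ with probability at least $1/2$. In that case the output does not depend on the sign, so its squared gradient is at least $9\varepsilon$ on average over the sign. The expected error is therefore at least $9\varepsilon/2$, a contradiction.

**(iii)** We use the construction of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). For each integer $M\ge1$, there is a function $\varphi:\mathbb R^M\to\mathbb R$ such that:

- $\nabla\varphi$ is $152$-Lipschitz and $\varphi(0)-\inf\varphi\le12M$;
- if $x$ is supported on the first $k$ coordinates, then $\nabla\varphi(x)$ is supported on the first $k+1$;
- $\|\nabla\varphi(x)\|>1$ whenever $x_M=0$.

Let $M=\lfloor L\Delta/(1824\varepsilon)\rfloor$ and $\lambda=152\sqrt\varepsilon/L$. Let all nodes be honest, with the loss $\frac{L\lambda^2}{152}\varphi(x/\lambda)$. This instance is admissible. Each round reveals at most one new coordinate. If $T<M$, the last coordinate of the output is zero, so its squared gradient exceeds $\varepsilon$. ∎

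### A.9 Proof of Proposition 5.9

Rescale so that $L=1$, and take $d=1$ and $x^0=0$. Let $M$ be a large integer depending only on $G$ and $\varepsilon$. Let $H=MG/2$ and assume $\Delta\ge16H^2$. Define the $1$-Lipschitz function

$$\psi(x)=\begin{cases}x+2H&x\le-H,\\-x&|x|\le H,\\x-2H&x\ge H.\end{cases}$$

Suppose that some algorithm satisfies (2) on all instances.

**A chain of executions.** Split the nodes into three nonempty groups, numbered $0,1,2$, each of size at most $b$. For each $k\in\mathbb Z$, create a copy of group $k\bmod3$ whose losses have derivative $\psi-kG$. Run the algorithm on all copies, with copy $k$ using copies $k-1$ and $k+1$ as the other two groups.

Fix $-M\le k<M$. The joint view of copies $k$ and $k+1$ is that of a real execution in which these two groups are honest and the third group simulates the rest of the chain. In that execution, the heterogeneity is at most $G^2$, and $F'=\psi-z$ for some $z\in[kG,(k+1)G]$. Since $|z|\le2H$, the function $F$ attains its minimum in $[-4H,4H]$, where $|F'|\le4H$. The initial gap is thus at most $16H^2$, and the instance is admissible.

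Draw one index $t$ uniformly from $\{0,\dots,N-1\}$. Let $X_k$ be iterate $t$ of a fixed node in copy $k$. By (2),

$$\mathbb E|\psi(X_k)-kG|\le\sqrt\varepsilon+G\quad(|k|\le M),\qquad\mathbb E(X_{k+1}-X_k)^2\le\varepsilon\quad(-M\le k<M).$$

**A contradiction.** If $X_{-M}>-H$, then $|\psi(X_{-M})+MG|\ge H$. This event therefore has probability at most $(\sqrt\varepsilon+G)/H$. The same bound holds for the event $X_M<H$. By Markov's inequality, there is a constant $C_0$, depending only on $G$ and $\varepsilon$, such that for large $M$ some outcome satisfies $X_{-M}\le-H$, $X_M\ge H$ and

$$\sum_{k=-M}^M|\psi(X_k)-kG|\le C_0H,\qquad\sum_{k=-M}^{M-1}(X_{k+1}-X_k)^2\le C_0H .$$

By symmetry, assume that $X_0\ge0$ for this outcome. Then there are indices $-M\le k_1<k_2\le0$ with $X_{k_1}\le-H$, $X_{k_2}\ge-H/2$ and $X_k\in(-H,-H/2)$ for all $k_1<k<k_2$. Each such intermediate $k$ has $\psi(X_k)-kG\ge H/2$, so $k_2-k_1\le2C_0+1$. By Cauchy–Schwarz,

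$$H^2/4\le(X_{k_2}-X_{k_1})^2\le(2C_0+1)\,C_0H .$$

This is false when $M$, and hence $H$, is large enough. ∎
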